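\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Forward and Backward Error Bounds\\
for Mixed Precision GADI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of the forward and backward error
bounds of Ge, Vieubl\'e, and Zhang for one step of the three-precision General
Alternating-Direction Implicit (GADI) method. We keep their assumptions: the
standard floating-point model holds, and the two subsystems are numerically
nonsingular and solved backward stably. The proof measures the first solve by
its residual and the second by its forward error, and controls each with one
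triangle inequality. It inverts no perturbed matrix and expands no product of
perturbations. The products of condition numbers that were previously derived
one at a time turn out to be upper bounds for a single scalar. We obtain
inequalities with explicit constants and no neglected terms, from which both
original first-order bounds follow.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Alternating-Direction Implicit (ADI) methods~\cite{pera55,dora56} solve a
nonsingular linear system
\begin{equation}\label{eq:system}
  Ax=b,\qquad A\in\mathbb{R}^{n\times n},\quad 0\neq b\in\mathbb{R}^n,
\end{equation}
by writing $A=M+N$ and alternating between shifted subsystems in $M$ and in
$N$. The General ADI (GADI) framework of Jiang, Su, and Zhang~\cite{jsz22}
gathers many such methods into one two-parameter iteration.

Since the subsystems usually dominate the cost, it is attractive to solve them
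in low precision. Following earlier work of Ge and Zhang~\cite{gezh25}, Ge,
Vieubl\'e, and Zhang~\cite{gvz25} studied a three-precision version of GADI
modeled on the iterative refinement of Carson and Higham~\cite{cahi18}. Their
main result~\cite[Theorem~1]{gvz25} bounds the forward error after a step in
terms of the forward error before it, and its
companion~\cite[Theorem~2]{gvz25} does the same for the residual. To first
order, the low precision enters the convergence rates but not the limiting
accuracies. The proof expands a product of two perturbed inverses and, for each
theorem, estimates the resulting operator in three different ways.

Our purpose is to reach the same conclusions by a shorter route. The hypotheses
are unchanged: the standard floating-point model, numerically nonsingular
subsystems, and backward stable subsystem solvers. The article makes two
contributions.
\begin{itemize}
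\item \textbf{A short rounding error analysis.} In sections~\ref{sec:forward}
  and~\ref{sec:backward}, we deduce both theorems from two vector identities,
  obtained by subtracting the exact subsystems from the computed ones. Beyond
  the floating-point model, we use only elementary norm inequalities.
\item \textbf{One conditioning factor and explicit constants.} A single factor
  $K$ replaces the two different three-term minima of~\cite{gvz25}. It never
  exceeds either of them, and section~\ref{sec:comparison} shows that it can be
  arbitrarily smaller. Our inequalities hold with all higher-order terms
  included.
\end{itemize}

\section{Mixed precision GADI}
\label{sec:gadi}

\subsection{Background on the GADI framework}

Given a splitting $A=M+N$ and parameters $\alpha>0$ and $\omega\in[0,2)$, we
set
\[
  H=\alpha I+M,\qquad S=\alpha I+N,\qquad \tau=(2-\omega)\alpha,\qquad
  W=\tau(HS)^{-1},
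\]
where $H$ and $S$ are assumed nonsingular. The exact GADI step is
$x^{(k+1)}=x^{(k)}+W(b-Ax^{(k)})$. Because $HS=\alpha^2I+\alpha A+MN$, the
iteration matrix $T_F=(HS)^{-1}(\alpha^2I+MN-(1-\omega)\alpha A)$ and its
transform $T_B=AT_FA^{-1}$ satisfy
\[
  T_F=I-WA,\qquad T_B=I-AW.
\]

\subsection{The mixed precision scheme}

Algorithm~\ref{alg:gadi} is the scheme of~\cite{gvz25}. It uses three
arithmetics, with unit roundoffs $u_r\le u\le u_s<1$.

\begin{algorithm}[ht]
\caption{Mixed precision GADI~\cite{gvz25}}
\label{alg:gadi}
\begin{algorithmic}[1]
\For{$k=0,1,\dots$, starting from $x^{(0)}=0$,}
  \State Form $r^{(k)}=b-Ax^{(k)}$, then round it to precision $u_s$.
         \Comment{$u_r$}
  \State Solve $Hz^{(k)}=r^{(k)}$. \Comment{$u_s$}
  \State Solve $Sy^{(k)}=\tau z^{(k)}$. \Comment{$u_s$}
  \State Set $x^{(k+1)}=x^{(k)}+y^{(k)}$. \Comment{$u$}
\EndFor
\end{algorithmic}
\end{algorithm}

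\section{Rounding error analysis of mixed precision GADI}
\label{sec:analysis}

Theorem~\ref{thm:forward} treats the forward error. Theorem~\ref{thm:backward}
treats the residual, and hence the normwise backward error
$\|b-A\widehat x^{(k)}\|/(\|A\|\|\widehat x^{(k)}\|+\|b\|)$. Each statement
gives an explicit inequality, followed by the bound of~\cite{gvz25} that it
implies.

\subsection{Notations and assumptions}
\label{sec:notations}

All norms are $2$-norms, $\kappa(B)=\|B\|\|B^{-1}\|$, and hats mark computed
quantities. We work in the standard model~\cite[Section~2.2]{high02}: each
operation or rounding commits a relative error no larger than its unit
roundoff. As in~\cite{gvz25}, $c(n)$ stands for a generic low-degree polynomial
in $n$, and $p\lesssim q$ means
$p\le(1+\mathcal O(u)+\mathcal O(u_r)+\mathcal O(u_s))q$, the matrices being
fixed. The symbol $\lesssim$ serves only to translate our inequalities into
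that notation.

We fix $k\ge0$ and omit it wherever possible, writing
$\widehat x=\widehat x^{(k)}$ and $\widehat x^+=\widehat x^{(k+1)}$. An exact
step from $\widehat x$ would involve the vectors
\[
  e=x-\widehat x,\qquad r=Ae,\qquad z=H^{-1}r,\qquad y=\tau S^{-1}z=Wr.
\]
The algorithm computes $\widehat r$, $\widehat z$, and $\widehat y$ instead. We
make the two assumptions~\cite[(3.6) and (3.7)]{gvz25}. With
$\varepsilon=c(n)u_s$ denoting the backward error level of the solvers, they
read
\begin{equation}\label{eq:nonsingular}
  \varepsilon\kappa(H)<1/2,\qquad \varepsilon\kappa(S)<1/2,
\end{equation}
and, for some matrices $F_H$ and $F_S$ that may depend on $k$,
\begin{equation}\label{eq:solvers}
  (H+F_H)\widehat z=\widehat r,\quad (S+F_S)\widehat y=\tau\widehat z,\qquad
  \|F_H\|\le\varepsilon\|H\|,\quad \|F_S\|\le\varepsilon\|S\|.
\end{equation}

The bounds of~\cite{gvz25} are expressed through
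\begin{gather*}
  c_F=\|I-T_F\|=\|WA\|,\qquad c_B=\|I-T_B\|=\|AW\|,\\
  \lambda_F^{(k)}=\frac{\|T_Fe\|}{\|e\|},\qquad
  \lambda_B^{(k)}=\frac{\|T_Br\|}{\|r\|},\qquad
  \mu^{(k)}=\frac{\|r\|}{\|A\|\|e\|}
\end{gather*}
(the three ratios are set to $1$ if $e=0$), and through the two minima
\begin{align*}
  m_F&=\min\big\{\kappa(HS)\kappa(H),\ \kappa(A)(\kappa(H)+\kappa(S)),\
        \kappa(H)\kappa(S)\big\},\\
  m_B&=\min\big\{\kappa(HS)\kappa(S),\ \kappa(A)(\kappa(H)+\kappa(S)),\
        \kappa(H)\kappa(S)\big\}.
\end{align*}
In place of $m_F$ and $m_B$ we use
\[
  K=\min\big\{\chi,\ \kappa(A)(\kappa(H)+\kappa(S))\big\},
  \qquad\text{where}\quad \chi=\|H\|\,\|S\|\,\|(HS)^{-1}\|.
\]
Substituting $H=(HS)S^{-1}$, $S=H^{-1}(HS)$, or $(HS)^{-1}=S^{-1}H^{-1}$ in the
corresponding factor of $\chi$ bounds it by $\kappa(HS)\kappa(S)$,
$\kappa(HS)\kappa(H)$, or $\kappa(H)\kappa(S)$, respectively. Likewise,
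$H^{-1}=S(HS)^{-1}$ and $S^{-1}=(HS)^{-1}H$ give $\kappa(H),\kappa(S)\le\chi$.
Therefore
\begin{equation}\label{eq:K}
  1\le\max\{\kappa(H),\kappa(S)\}\le K\le\min\{m_F,m_B\}.
\end{equation}

\subsection{Convergence of the forward error}
\label{sec:forward}

We need two lemmata. The first is the usual estimate for the residual and the
update (compare~\cite[Section~3]{cahi18}), which we prove for completeness.

\begin{lemma}\label{lem:rounding}
Let $\eta=(1+u_s)\sqrt n\,\big((1+u_r)^{n+1}-1\big)$, so that
$\eta\lesssim c(n)u_r$. The errors $\Delta r=\widehat r-r$ and
$\Delta x=\widehat x^+-(\widehat x+\widehat y)$ satisfy
\[
  \|\Delta r\|\le u_s\|r\|+\eta\big(\|A\|\|\widehat x\|+\|b\|\big),\qquad
  \|\Delta x\|\le u\|\widehat x+\widehat y\|.
\]
\end{lemma}

\begin{proof}
Each term in a component of $b-A\widehat x$ undergoes at most $n+1$ roundings
in precision $u_r$. The result is thus $r+d$ with
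$|d|\le((1+u_r)^{n+1}-1)(|A||\widehat x|+|b|)$ componentwise, where
$\|\,|A|\,\|\le\sqrt n\|A\|$. Rounding to precision $u_s$ adds an error of norm
at most $u_s(\|r\|+\|d\|)$. The update rounds each component of
$\widehat x+\widehat y$ once.
\end{proof}

The second lemma is the whole analysis of the two subsystems.

\begin{lemma}\label{lem:solves}
Under~\eqref{eq:nonsingular} and~\eqref{eq:solvers}, the vectors
$f=H(\widehat z-z)$ and $g=\widehat y-y$ satisfy
\begin{gather}
  f=\Delta r-F_H\widehat z,\qquad g=Wf-S^{-1}F_S\widehat y,
  \label{eq:identities}\\
  \|f\|\le2\|\Delta r\|+2\varepsilon\|H\|\|z\|,\qquad
  \|g\|\le2\|W\|\|f\|+2\varepsilon\kappa(S)\|y\|.
  \label{eq:fg}
\end{gather}
\end{lemma}

\begin{proof}
Subtracting $Hz=r$ and $Sy=\tau z$ from~\eqref{eq:solvers}
gives~\eqref{eq:identities}. Insert $\widehat z=z+H^{-1}f$ and
$\widehat y=y+g$, and take norms. By~\eqref{eq:nonsingular},
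\[
  \|f\|\le\|\Delta r\|+\varepsilon\|H\|\|z\|+\tfrac12\|f\|,\qquad
  \|g\|\le\|W\|\|f\|+\varepsilon\kappa(S)\|y\|+\tfrac12\|g\|. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:forward}
Suppose that Algorithm~\ref{alg:gadi} is run on~\eqref{eq:system} and
that~\eqref{eq:nonsingular} and~\eqref{eq:solvers} hold. For every $k\ge0$,
\begin{equation}\label{eq:forward}
  \|x-\widehat x^{(k+1)}\|\le
  (1+u)\big(\beta_F^\star\|x-\widehat x^{(k)}\|+\zeta_F^\star\|x\|\big),
\end{equation}
where
\[
  \beta_F^\star=\lambda_F^{(k)}+6c_FK\varepsilon
     +4c_F\kappa(A)\big(\mu^{(k)}u_s+\eta\big),\qquad
  \zeta_F^\star=u+8c_F\kappa(A)\eta.
\]
In particular, \cite[Theorem~1]{gvz25} holds:
$\|x-\widehat x^{(k+1)}\|\lesssim\beta_F\|x-\widehat x^{(k)}\|+\zeta_F\|x\|$
with
\[
  \beta_F=\lambda_F^{(k)}
    +c(n)c_F\big(m_Fu_s+\mu^{(k)}\kappa(A)u_s+\kappa(A)u_r+u\big),\qquad
  \zeta_F=c(n)\big(u+c_F\kappa(A)u_r\big).
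\]
\end{theorem}

\begin{proof}
Since $x-(\widehat x+\widehat y)=T_Fe-g$, Lemma~\ref{lem:rounding} gives
$\|\Delta x\|\le u(\|x\|+\|T_Fe-g\|)$, and so
\begin{equation}\label{eq:step}
  \|x-\widehat x^+\|\le(1+u)\big(\lambda_F^{(k)}\|e\|+\|g\|\big)+u\|x\|.
\end{equation}
By~\eqref{eq:fg},
\begin{equation}\label{eq:g}
  \|g\|\le4\|W\|\|\Delta r\|+4\varepsilon\|W\|\|H\|\|z\|
          +2\varepsilon\kappa(S)\|y\|.
\end{equation}
We have $\|y\|\le c_F\|e\|$ and, from $W=(WA)A^{-1}$,
$\|W\|\|A\|\le c_F\kappa(A)$. Hence
\begin{align*}
  \|W\|\|\Delta r\|
    &\le c_F\kappa(A)\big((\mu^{(k)}u_s+\eta)\|e\|+2\eta\|x\|\big),\\
  \|W\|\|H\|\|z\|
    &\le c_F\min\{\chi,\ \kappa(A)\kappa(H)\}\|e\|\le c_FK\|e\|,\\
  \kappa(S)\|y\|&\le c_FK\|e\|.
\end{align*}
The first line is Lemma~\ref{lem:rounding} with
$\|A\|\|\widehat x\|+\|b\|\le\|A\|(\|e\|+2\|x\|)$. The two entries of the
minimum in the second come from $z=Sy/\tau$ and $z=H^{-1}Ae$, respectively. The
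third uses~\eqref{eq:K}. Substitution in~\eqref{eq:g} and~\eqref{eq:step}
proves~\eqref{eq:forward}. The last assertion follows from $K\le m_F$,
$\varepsilon=c(n)u_s$, and $\eta\lesssim c(n)u_r$.
\end{proof}

\subsection{Convergence of the backward error}
\label{sec:backward}

The same two lemmata give the companion result.

\begin{theorem}\label{thm:backward}
In the setting of Theorem~\ref{thm:forward}, let
$\delta=K\varepsilon+\kappa(A)u$. For every $k\ge0$,
\begin{equation}\label{eq:backward}
  \|b-A\widehat x^{(k+1)}\|\le\beta_B^\star\|b-A\widehat x^{(k)}\|
   +\zeta_B^\star\big(\|A\|\|\widehat x^{(k)}\|+\|b\|\big),
\end{equation}
where
\[
  \beta_B^\star=\lambda_B^{(k)}
     +c_B\big(10K\varepsilon+2u_s+8\kappa(A)u\big),\qquad
  \zeta_B^\star=u+2(1+2\delta)c_B\eta.
\]
In particular, \cite[Theorem~2]{gvz25} holds: \eqref{eq:backward} remains valid
when $\le$, $\beta_B^\star$, and $\zeta_B^\star$ are replaced by $\lesssim$,
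\[
  \beta_B=\lambda_B^{(k)}+c(n)c_B\big(m_Bu_s+\kappa(A)u\big),
  \qquad\text{and}\qquad \zeta_B=c(n)(u+c_Bu_r).
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:identities},
$b-A\widehat x^+=T_Br-AWf+AS^{-1}F_S\widehat y-A\Delta x$, whence
\[
  \|b-A\widehat x^+\|\le\lambda_B^{(k)}\|r\|+c_B\|f\|
   +\big(\varepsilon\|AS^{-1}\|\|S\|+u\|A\|\big)\|\widehat y\|
   +u\|A\|\|\widehat x\|.
\]
From~\eqref{eq:fg} and~\eqref{eq:nonsingular},
\[
  \|f\|\le2\|\Delta r\|+2\varepsilon\kappa(H)\|r\|,\qquad
  \|\widehat y\|\le2\|y\|+2\|W\|\|f\|\le4\|W\|\big(\|r\|+\|\Delta r\|\big).
\]
Next, $W=A^{-1}(AW)$ gives $\|A\|\|W\|\le c_B\kappa(A)$. Using either
$AS^{-1}=(AW)H/\tau$ or $\|AS^{-1}\|\le\|A\|\|S^{-1}\|$, we find
\[
  \|AS^{-1}\|\|S\|\|W\|\le c_B\min\{\chi,\ \kappa(A)\kappa(S)\}\le c_BK.
\]
Together with $\kappa(H)\le K$, these bounds yield
\[
  \|b-A\widehat x^+\|\le
  \big(\lambda_B^{(k)}+2c_BK\varepsilon+4c_B\delta\big)\|r\|
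  +2(1+2\delta)c_B\|\Delta r\|+u\|A\|\|\widehat x\|.
\]
Lemma~\ref{lem:rounding} and $u_s<1$ now give~\eqref{eq:backward}. The last
assertion follows from $1\le K\le m_B$, $\varepsilon=c(n)u_s$,
$\eta\lesssim c(n)u_r$, and $\delta=\mathcal O(u_s)+\mathcal O(u)$.
\end{proof}

\begin{remark}
The term $4c_B\delta\eta$ in $\zeta_B^\star$ is of second order, with a
coefficient that depends on the matrices. It accounts for products that are
dropped in~\cite[(3.27) and (3.28)]{gvz25}. Whenever $\beta_B^\star\le1$, we
have $8c_B\delta\le1$, so this term is at most $\eta/2\lesssim c(n)u$ whatever
the matrices.
\end{remark}

\subsection{Comparison to previous rounding error analyses}
\label{sec:comparison}

\paragraph{Comparison to the original proof.}
The only earlier proof of these bounds that we know of is that of~\cite{gvz25}.
It uses a perturbation lemma for matrix inverses to write
$\widehat y=(I+J)W(I+P)\widehat r$ with small matrices $J$ and $P$. Our choice
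of $f$ and $g$ is the vector counterpart of this placement of the errors on
either side of $W$. The following parts of that proof are no longer needed.
\begin{itemize}
\item The perturbation lemma~\cite[Lemma~3]{gvz25}, its auxiliary matrices, and
  the expansion leading to~\cite[(3.15)]{gvz25} are replaced by
  Lemma~\ref{lem:solves}.
\item The three operator estimates~\cite[(3.16)--(3.18)]{gvz25}, two of which
  rest on their own similarity transformations, are replaced by the two
  expressions for $z$ that the algorithm itself provides. The three analogous
  estimates behind~\cite[(3.26)]{gvz25} reduce to one line in the same way.
\item The forward bound requires no separate estimate of $\|\widehat y\|$,
  because the rounding error of the update is compared with the error of the
  unrounded iterate.
\end{itemize}
Like the original theorems, ours are one-step inequalities. We do not address
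the conjecture on the asymptotics of $\lambda_F^{(k)}$
in~\cite[Remark~1]{gvz25}, which is not part of those theorems.

The factor $K$ can be much smaller than $m_F$ and $m_B$. For $t\ge1$, take
$\alpha=1/2$, $H=\operatorname{diag}(t^2,t^2,1,t)$, and
$S=\operatorname{diag}(t^2,1,t^2,t)$, so that
$A=\operatorname{diag}(2t^2-1,t^2,t^2,2t-1)$. Then
$\chi=\kappa(H)=\kappa(S)=\kappa(HS)=t^2$ and $\kappa(A)\ge t$. Hence $K=t^2$,
whereas $m_F=m_B\ge t^3$.

\paragraph{Previous rounding error analyses of stationary iterations.}
The individual devices used here are classical. Treating the backward error of a
solve as a right-hand side is standard for stationary
iterations~\cite[Chapter~17]{high02}, and absorbing the unknown error into the
left-hand side is the textbook proof of the normwise perturbation bound for
linear systems~\cite[Theorem~7.2]{high02}. The scalar $\chi$ is the analogue of
$\|L\|\|U\|\|(LU)^{-1}\|$ in Gaussian elimination. The treatment of the
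residual and the update follows analyses of iterative
refinement~\cite{cahi18,mbt21}, and $\mu^{(k)}$ is due to Carson and
Higham~\cite{cahi17}.

Bai and Rozlo\v{z}n\'{\i}k~\cite{baro15} studied one- and two-step splitting
iterations with inexact solves of the form~\eqref{eq:solvers}. They showed
that, in residual-correction form and under suitable convergence conditions,
such solves need not degrade the attainable accuracy. As noted
in~\cite{gvz25}, their analysis has no separate residual precision. One might
try to apply a one-step analysis to the single matrix $HS$, since
$\|(H+F_H)(S+F_S)-HS\|\le(2\varepsilon+\varepsilon^2)\|H\|\|S\|$. Absorbing
this perturbation all at once, however, requires
$(2\varepsilon+\varepsilon^2)\chi<1$, which~\eqref{eq:nonsingular} does not
imply. This is why Lemma~\ref{lem:solves} absorbs one solve at a time.

More recently, Lindquist et al.~\cite{lajd26} bounded the forward error of the
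iteration $Mx^{(k+1)}=b-Nx^{(k)}$ with $M$ and $N$ stored in reduced precision,
assuming $\|M^{-1}N\|_\infty<1$. Yamazaki and Szyld~\cite{yasz26} examined low
precision stationary sweeps inside iterative refinement, assuming that $A$ is
numerically nonsingular in the low precision. These works concern different
schemes, and neither assumption is made in Theorems~\ref{thm:forward}
and~\ref{thm:backward}.

\section{Conclusion}

We have reproved the forward and backward error bounds of~\cite{gvz25} under
their original hypotheses. Both come from the two
identities~\eqref{eq:identities} and elementary norm inequalities. The argument
also supplies explicit constants, retains all higher-order terms, and shows
that one conditioning factor serves for both convergence rates.

\end{document}
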